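# Near-Tight Fluent Bounds for Pure-Past Action Masking

Claude

*Autonomous unpublished manuscript*

## Abstract

Pure-Past Action Masking (PPAM) can reproduce any preemptive shield built from a Safety LTL specification, provided the mask sees the observations, the actions, and one fluent for every state of the shield's environment abstraction. We determine how far this assumption can be weakened. We count Boolean fluents that depend on the current abstract state, and place no limit on formula size. Suppose the abstraction has $n$ states, each state has at most $d$ successors, and at most $\mu$ observation–action pairs cause the same transition. For $n\ge d\min(d,\mu)$, the worst-case number of fluents is $\log d+\log\min(d,\mu)$, up to an additive $O(\log\log n)$. A mask may therefore need about twice as many bits as it takes to name the next state, and with fewer, every mask may be unsafe or blocking. If actions are hidden from the mask, the specification mentions only observations, and $3\le d\le\sqrt n$, the number becomes $\log d+\frac12\log n$, up to the same error.

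## 1 Introduction

In provably safe reinforcement learning, unsafe actions are often removed before the agent chooses. *Shields* (Alshiekh et al. 2018) do this with an automaton, synthesised from a Safety LTL specification and a finite abstraction of the environment. *Pure-Past Action Masking* (Varricchione et al. 2024) instead guards each action with a formula of Pure-Past Linear Temporal Logic (PPLTL). The formulas are evaluated over the mask's own features, called *fluents*.

Varricchione et al. (2024, Lemma 2 and Theorem 2) prove that masks can reproduce every shield. Their mask has a fluent for each observation, each action and each state of the abstraction. The last requirement is substantial: even in binary, the feature extractor must supply $\log n$ bits about an $n$-state abstraction at every step. A shield needs none of these bits, because it runs the abstraction internally. A mask cannot always do so, because PPLTL cannot count modulo an integer.

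In this paper, we ask how much of the abstract state a mask has to see. The answer depends mainly on the number $d$ of successors of a state, and on the number $\mu$ of observation–action pairs that can cause the same transition. The table gives the worst-case number of state fluents, up to an additive $O(\log\log n)$. Logarithms are to base 2.

| Setting | State fluents |
|---|---|
| Actions visible, $\mu\le d$, $n\ge d\mu$ | $\log d+\log\mu$ |
| Actions visible, $\mu$ unrestricted, $n\ge d^2$ | $2\log d$ |
| Actions hidden, specification over observations, $\mu$ unrestricted, $3\le d\le\sqrt n$ | $\log d+\frac12\log n$ |

All our lower bounds use the single specification "never crash". In the second setting, we also give an example in which the bound holds for every safe non-blocking mask, however restrictive. The upper bounds allow a state to have any number of predecessors. For constant $d$, they replace the $n$ state fluents of the original construction by $O(\log\log n)$ when actions are visible. The last row shows that this saving depends on the action fluents.

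## 2 Background

This section fixes our notation for shields and states two classical facts about PPLTL.

### 2.1 Abstractions and Shields

Let $L$ be a finite set of observations and $Act$ a finite set of actions.

**Definition 1 (Abstraction)** *An abstraction is a deterministic finite automaton $\mathcal M=(Q,q_0,\Sigma,\delta)$, where $\Sigma=L\times Act$ and $\delta$ is undefined on physically impossible steps. We write $qw$ for the state reached from $q$ on the word $w$.*

- *A* successor *of $q$ is a state $q\sigma\ne q$ with $\sigma\in\Sigma$.*
- *The* degree *of $\mathcal M$ is the largest number of successors of a state.*
- *The* multiplicity *of $\mathcal M$ is the maximum of $|\{\sigma:q\sigma=q'\}|$ over all $q,q'$, including $q=q'$.*

We use the same terms for automata over other alphabets. A *history* is a sequence $q_0\ell_0a_0\dots q_t\ell_t$ in which $q_{i+1}=q_i(\ell_i,a_i)$ for $i<t$, and $q_t(\ell_t,a)$ is defined for some $a$.

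A (preemptive) shield runs $\mathcal M$ alongside a safety automaton for the specification. After a history, it allows a set of actions $\lambda((q_t,s_t),\ell_t)$, where $s_t$ is the state of the safety automaton after the first $t$ letters. For the specification $\Box\neg crash$, it allows exactly those actions after which the observation $crash$ can be avoided forever.

### 2.2 Pure-Past Masks

PPLTL formulas are built from fluents with Boolean connectives, $\ominus$ (yesterday) and $\mathcal S$ (since). They are evaluated at the last position of a non-empty finite trace. A *mask* has a formula $\varphi_a$ for each action, and allows $a$ when $\varphi_a$ holds.

A *counter* in an automaton consists of distinct states $p_0,\dots,p_{r-1}$, with $r\ge2$, and a word $u$ such that $p_ju=p_{(j+1)\bmod r}$ for all $j$. As in Varricchione et al. (2024), safety automata are taken to be counter-free. The following facts are standard (McNaughton and Papert 1971; Zuck 1986; De Giacomo et al. 2020).

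**Fact 1** *For each state $q$ of a counter-free deterministic finite automaton, some PPLTL formula, with letters as atoms, holds on exactly the non-empty words leading from the initial state to $q$.*

**Fact 2** *For each PPLTL formula $\varphi$ and finite traces $\tau_1,\tau_2,\tau_3$ with $\tau_1$ non-empty, the truth value of $\varphi$ on $\tau_1\tau_2^i\tau_3$ is the same for all sufficiently large $i$.*

## 3 Labellings and Hidden Counters

We now define masks that see only part of the abstract state.

**Definition 2 (Labelling)** *A* labelling *is a function $c$ on $Q$. If it takes $C$ values, we encode them by $\lceil\log C\rceil$ Boolean* state fluents. *Position $i$ of the* trace *of a history records $c(q_i)$, $\ell_i$ and, if $i>0$, $a_{i-1}$. A* mask over $c$ *is evaluated on these traces. It* implements *a shield if the two allow the same actions after every history.*

The construction of Varricchione et al. corresponds to an injective labelling. With a coarser labelling, the difficulty comes from counters whose runs all look alike.

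**Definition 3 (Hidden counter)** *A counter $(p_0,\dots,p_{r-1},u)$ is* hidden *by $c$ if $c(p_0w)=\dots=c(p_{r-1}w)$ for every prefix $w$ of $u$.*

**Example 1** *A boat moves on a circular track with at least two cells. The action `sail` advances it by one cell. The action `dock` does nothing in cell 0 and causes a permanent crash elsewhere. Only crashes are observed. A constant labelling hides the counter given by the word `sail`. One checkpoint fluent, true in cell 0, hides no counter: in any counter, some run visits cell 0 while the other runs are elsewhere.*

**Lemma 1** *If $c$ hides no counter of $\mathcal M$, then every shield over $\mathcal M$ is implemented by a mask over $c$.*

*Proof.* Define a *tracker* automaton whose states are $Q$ and a sink, with initial state $q_0$. For $\sigma\in\Sigma$ and a label $b$, the letter $(\sigma,b)$ sends $q$ to $q\sigma$ if that state exists and has label $b$. Otherwise it sends $q$ to the sink. An additional letter $start$ fixes every state.

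Consider a counter of the tracker, and delete all occurrences of $start$ from its word. Its runs avoid the sink, so they have equal labels after every non-empty prefix. They also begin with equal labels, since the word permutes their starting states. This gives a hidden counter of $\mathcal M$. Hence the tracker is counter-free.

Apply Fact 1 to each $q\in Q$. In the resulting formula, replace $start$ by $\neg\ominus true$ and $((\ell,a),b)$ by $\ominus\ell\wedge a\wedge[c=b]$, where $[c=b]$ tests the state fluents. We obtain a formula $\psi_q$ that holds on the trace of a history exactly when $q_t=q$. The same procedure, applied to the safety automaton with $start$ added, gives formulas $\chi_s$ expressing $s_t=s$. The required mask is

$$\varphi_a=\bigvee_{(q,s,\ell)\,:\,a\in\lambda((q,s),\ell)}(\psi_q\wedge\chi_s\wedge\ell).\qquad\square$$

## 4 Lower Bounds

In this section, we construct automata in which every coarse labelling hides a counter, and then turn them into environments. The idea of pairing equally labelled vertices in a random graph comes from lower bounds for graph colouring (Alon, McDiarmid, and Reed 1991; Alon et al. 2002).

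**Lemma 2** *For sufficiently large $d$ and every $1\le\mu\le d$, there is a complete deterministic automaton $\mathcal A$ such that:*

- *it has $N\le d\mu/4$ states, all reachable;*
- *its letters lead from each state to at most $d/2+1$ states;*
- *its multiplicity is at most $\mu$;*
- *every labelling with fewer than $d\mu/(8\log^5d)$ values hides a counter.*

*Proof.* Write $\Lambda=\log d$. If $\mu<\Lambda^5$, choose a power of two $N$ with $d/8<N\le d/4$. Take the states $\{0,1\}^{\log N}$, and let each non-zero vector act as a letter by addition modulo 2. The multiplicity is 1. Two states $x,y$ must share a label, and the letter $x\oplus y$ swaps them.

Now suppose $\mu\ge\Lambda^5$. Put $z=\lfloor\mu/\Lambda^3\rfloor$ and $g=\lfloor d/(2z)\rfloor$, and let $N$ be the largest multiple of 8 not exceeding $dz/\Lambda^2$. For large $d$,

$$z^2\le N,\qquad \frac d4\le gz\le\frac d2\le N,\qquad \frac{d\mu}{4\Lambda^5}\le N\le\frac{d\mu}4.$$

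The states are $0,\dots,N-1$, written with $B=\lceil\log N\rceil\le2\Lambda$ bits. Divide $gz$ indices into $g$ groups of size $z$. For each state $x$ and index $i$, choose a state $\nu_i(x)$ uniformly and independently.

There is a letter $(b,i,j)$ for each bit position $b$ and each pair of indices $i,j$ in the same group. It sends $x$ to $\nu_i(x)$ if bit $b$ of $x$ is 0, and to $\nu_j(x)$ otherwise. One further letter adds 1 modulo $N$, which makes all states reachable. Note that if $x\ne y$ and $i,j$ are in the same group, some letter sends $(x,y)$ to $(\nu_i(x),\nu_j(y))$: use a bit on which $x$ and $y$ differ.

Let $h=N/8$. We show that the following properties hold with probability tending to 1 as $d$ grows.

(a) For all $x,x'$, at most $\Lambda$ indices $i$ satisfy $\nu_i(x)=x'$.

(b) For every list $(x_1,y_1),\dots,(x_{2h},y_{2h})$ involving $4h$ distinct states, some letter sends some $(x_l,y_l)$ with $l>h$ to some $(y_k,x_k)$ with $k\le h$.

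Since $gz\le N$, property (a) fails with probability at most $N^2/\lceil\Lambda\rceil!=o(1)$.

For (b), fix a list, an $l>h$ and a group. Call a pair of indices $(i,j)$ from the group *successful* if $(\nu_i(x_l),\nu_j(y_l))=(y_k,x_k)$ for some $k\le h$. Let $W$ count the successful pairs. Each succeeds with probability $h/N^2=1/(8N)$. Given that one pair succeeds, another succeeds with probability $1/N$ if it has the same first or second coordinate, and $1/(8N)$ otherwise. Therefore

$$\mathbb E[W(W-1)]\le\mathbb E[W]\Big(\frac{2z}N+\frac{z^2}{8N}\Big)\le\mathbb E[W],$$

and so

$$\Pr(W>0)\ge\mathbb E[W]-\tfrac12\mathbb E[W(W-1)]\ge\frac{z^2}{16N}.$$

The $hg$ choices of $l$ and group use disjoint sets of random variables. Thus the list violates (b) with probability at most $e^{-gz^2/128}\le e^{-dz/512}$. There are at most $N^{N/2}\le d^N\le e^{dz/\Lambda}$ lists, so (b) fails with probability $o(1)$.

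Fix an automaton satisfying (a) and (b). At a given state, each index is used by $Bz$ letters. By (a), the multiplicity is at most $Bz\Lambda+1\le2\mu/\Lambda+1\le\mu$.

Consider a labelling with at most $N/2$ values. Pairing states within each label leaves at most $N/2$ states unpaired, so we can select $2h$ disjoint pairs of equally labelled states. Form a directed graph on the $4h$ orientations of these pairs, with an arc $e\to e'$ when some letter sends $e$ to $e'$. Write $\bar e$ for the reverse of $e$. Reversal is an automorphism of this graph. A path from $e$ to $\bar e$ gives a hidden counter, so suppose there is no such path.

Reversal then exchanges the strongly connected components in pairs. Choose one component from each pair. This selects $2h$ vertices, one orientation of each pair of states. Let $R(e)$ be the set of vertices reachable from $e$, including $e$. List the selected vertices as $e_1,\dots,e_{2h}$ in non-increasing order of $|R(e)|$.

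By (b), there is an arc $e_l\to\bar e_k$ with $k<l$. Hence $R(\bar e_k)\subseteq R(e_l)$, while $|R(\bar e_k)|=|R(e_k)|\ge|R(e_l)|$. The two sets are therefore equal, so $e_l$ and $\bar e_k$ lie in the same component. This is impossible, because $e_l$ was selected and $\bar e_k$ was not. □

**Theorem 1** *For sufficiently large $d$ and every $1\le\mu\le d$, there is an abstraction with at most $d\mu$ states, degree at most $d$ and multiplicity at most $\mu$, such that any mask implementing its shield for $\Box\neg crash$ needs at least*

$$\log d+\log\mu-5\log\log d-3$$

*state fluents.*

*Proof.* Take $\mathcal A$ from Lemma 2, with state set $V$ and initial state $v_0$. Give its states distinct names of $B=\lceil\log N\rceil$ bits. The actions are the letters of $\mathcal A$, called *moves*, together with the set $T$ of $2B$ actions $guess(b,e)$, where $b$ is a bit position and $e\in\{0,1\}$.

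The abstraction has states $(V\cup T)\times\{ok,crash\}$ and starts in $(v_0,ok)$. The only possible observation at a state is its second component. When the first component is $x\in V$:

- a move updates $x$ as in $\mathcal A$;
- $guess(b,e)$ replaces $x$ by $guess(b,e)$, and sets the second component to $crash$ if bit $b$ of $x$ is not $e$.

The second component is otherwise unchanged. A state with first component in $T$ has the same outgoing transitions as the corresponding state with first component $v_0$. For large $d$, there are $2(N+2B)\le d\mu$ states, the degree is at most $d/2+1+2B\le d$, and the multiplicity is at most $\mu$. At $(x,ok)$, the shield allows all moves and exactly the correct guesses.

Suppose a labelling uses fewer fluents than claimed. Its restriction to $V\times\{ok\}$ hides a counter $(p_0,\dots,p_{r-1},u)$ of $\mathcal A$. Let $w$ lead from $v_0$ to $p_0$. The history with moves $wu^i$ ends in $(p_{i\bmod r},ok)$. Because the counter is hidden, its trace has the form $\tau_1\tau_2^i$.

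Choose a guess that is correct at $p_0$ and wrong at $p_1$. The shield allows it for infinitely many $i$ and forbids it for infinitely many $i$. By Fact 2, no PPLTL formula does so. □

This abstraction is itself a deterministic environment. The bound thus applies to arbitrary features of the current environment state, and its proof uses only histories that the shield permits.

In that environment, a mask can remain safe by forbidding all guesses. Our next example removes this option. A history is *permitted* by a mask if each of its actions was allowed when taken. The mask is *safe* if no permitted history contains $crash$, and *non-blocking* if it allows some action after every permitted history.

**Theorem 2** *For sufficiently large $d$, there is an abstraction with two actions, at most $d^2$ states and degree at most $d$, in which crashes can be avoided, but every safe non-blocking mask needs at least $2\log d-5\log\log d-3$ state fluents.*

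*Proof.* Take $\mathcal A$ from Lemma 2 with $\mu=d$, and name its states in binary as before. Add an absorbing state $\bot$, at which only $crash$ is observed. The actions are 0 and 1. At $x\in V$, the possible observations are the letters of $\mathcal A$ and a query $ask_b$ for each bit position $b$.

- On a letter $\sigma$, action 0 leads to $x\sigma$.
- On $ask_b$, the action equal to bit $b$ of $x$ leaves the state unchanged.

In both cases the other action leads to $\bot$. After each permitted history, a safe non-blocking mask must therefore allow exactly the action that avoids $\bot$.

With fewer fluents than claimed, the labelling hides a counter $(p_0,\dots,p_{r-1},u)$. Let $w$ lead to $p_0$, and let $b$ be a bit on which $p_0$ and $p_1$ differ. The history with observations $wu^{i+1}ask_b$ and action 0 throughout is permitted. Its trace has the form $\tau_1\tau_2^i\tau_3$. The required final action is bit $b$ of $p_{(i+1)\bmod r}$, which is not eventually constant. This contradicts Fact 2. □

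Theorem 2 relies on state fluents being functions of the abstract state alone, as in Definition 2. A feature extractor that also read the query could answer it directly.

## 5 Upper Bounds

We next show that Theorem 1 is nearly optimal. The plan is to label states at random and exclude hidden counters with the Lovász Local Lemma. A counter may revisit its states many times, so we count sets of states instead of words. The dependence on $\mu$ comes from a saving in this count: once both ends of a transition are known, its letter has at most $\mu$ possible values.

**Definition 4 (Pattern)** *A* pattern *is a non-empty set $U$ of states, partitioned into blocks of size at least two. Its* rank *$\rho$ is $|U|$ minus the number of blocks. A labelling* matches *it if every block has a single label.*

*A* derivation *from a set of roots lists $U$ without repetition, beginning with the roots. Each later entry is of one of two kinds:*

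- paid: *it is a successor of an earlier entry;*
- copied: *it is $x\sigma$, where $x,y,y'$ are earlier entries, not necessarily distinct, and $y\sigma=y'$.*

*A derivation is* cheap *if it has at most $\rho$ paid entries.*

Observe that $\rho\ge|U|/2$. For an automaton with $n\ge2$ states, put $S=\lceil\log n\rceil+2$.

**Lemma 3** *A labelling that hides a counter matches a pattern of one of the following types:*

1. *$|U|\le S$, and every single state of $U$ is the root of a cheap derivation;*
2. *$|U|\in\{S-1,S\}$, and there is a cheap derivation from some two roots.*

*Proof.* Choose a hidden counter whose word $u$ has minimum length $k$. Write $uuu\dots=\sigma_1\sigma_2\dots$, and let $(x_t)_{t\ge0}$ and $(y_t)_{t\ge0}$ be the runs on this word from $p_0$ and $p_1$. They are periodic, and for every $t$,

$$y_t=x_{t+k},\qquad c(x_t)=c(y_t),\qquad x_t\ne y_t.$$

The last property holds because runs that meet cannot separate again. Let $U$ be the set of visited states.

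*Case $|U|>S$.* Take the first $t$ for which $U'=\{x_0,y_0,\dots,x_t,y_t\}$ has at least $S-1$ states. It has at most $S$. Partition $U'$ into the connected components of the graph with edges $\{x_i,y_i\}$ for $i\le t$. The labelling matches this pattern.

Use the roots $x_0,y_0$. At each step that visits a new state, pay for one new state. If both states are new, copy the second. The edges belonging to these steps form a forest, since each has a new endpoint. There are thus at most $\rho$ of them, and the pattern has type 2.

*Case $|U|\le S$.* Partition $U$ into the components of the graph with all edges $\{x_t,y_t\}$. Again the labelling matches the pattern. Fix any root in $U$, and shift time so that it is $x_0$. The three displayed properties are preserved.

Build a derivation as follows. Whenever an unlisted state of $U$ can be copied, copy it. Otherwise, pay for the unlisted state $x_t$ with least $t$. It suffices to show that every block has an unpaid entry.

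Suppose instead that every state of a block $K$ is paid for. Let $x_t$ be the last of them, and let $I$ be the list just before $x_t$ is added. Its partner $y_t\in K$ was paid for earlier, so $y_t=x_{t'}\in I$ for some $1\le t'<t$.

We claim that no $y_i$ with $i<t$ belongs to $I$. The list contains $x_0,\dots,x_{t-1}$ and is closed under copying within $U$. If it contained $y_i$, it would therefore contain $y_{i+1},\dots,y_{t-1}$. Both ends of the transition $y_{t-1}\sigma_t=y_t$ would then be listed, so $x_t=x_{t-1}\sigma_t$ could have been copied. This proves the claim.

The claim has two consequences. First, $x_k=y_0\notin I$, so $t\le k$. Second, $y_{t'}$ lies in $K$ but not in $I$, so $y_{t'}=x_t$. Hence $\sigma_{t'+1}\dots\sigma_t$ swaps $x_{t'}$ and $y_{t'}$, with equal labels throughout. This is a hidden counter whose word has length $t-t'<k$, a contradiction. The pattern therefore has type 1. □

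We use the Local Lemma (Erdős and Lovász 1975) in the following form. Label the states independently, and consider finitely many events $E$, each determined by the labels on a non-empty set $U_E$. Define the *load* of a state $v$ as

$$\sum_{E:\,v\in U_E}2^{|U_E|}\Pr(E).$$

If every load is at most $1/2$, then some labelling avoids all the events.

To see this, put $\xi_E=2^{|U_E|}\Pr(E)$. The general Local Lemma (Alon and Spencer 2016, Lemma 5.1.1) requires $\Pr(E)\le\xi_E\prod_{E'}(1-\xi_{E'})$, where $E'$ ranges over the other events that share a state with $E$. The events involving any one state contribute a factor of at least $1/2$. The product is thus at least $2^{-|U_E|}$, as required.

**Lemma 4** *Consider an automaton with $n\ge2$ states, degree at most $d$ and multiplicity at most $\mu$, where $d,\mu\ge1$. Put $m=\min(d,\mu)$, and choose labels uniformly and independently from $C\ge2^8dmS^8$ values. There is a family of events, with every load at most $1/4$, such that a labelling avoiding them hides no counter.*

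*Proof.* For each pattern of type 1 or 2, take the event that the labelling matches it. This has probability $C^{-\rho}$. By Lemma 3, it remains only to bound the loads.

Fix the roots and a size $s\le S$. A pattern is determined by a cheap derivation and a partition of its $s$ positions. There are at most $s^s$ partitions, and at most $2^s$ ways to mark entries as paid or copied.

A paid entry has at most $sd$ possible values. A copied entry has at most $s^3\mu$. It also has at most $sd$, since it is a successor of an earlier entry. So a copied entry has at most $s^3m$ possible values.

If there are $i$ paid and $j$ copied entries, then $i\le\rho$ and $i+j\le s\le2\rho$. Hence

$$d^im^j=(d/m)^i\,m^{i+j}\le(dm)^\rho.$$

Since $\rho\ge s/2$ and $dm\le C$, the sum of $2^sC^{-\rho}$ over all patterns with these roots and this size is at most

$$2^s\cdot s^s\cdot2^s\cdot s^{3s}\,(dm/C)^{s/2}=\big(4s^4\sqrt{dm/C}\big)^s\le4^{-s}.$$

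Every type 1 pattern containing $v$ has a cheap derivation rooted at $v$. These patterns contribute at most $\sum_{s\ge2}4^{-s}=1/12$ to the load of $v$. All type 2 patterns together contribute at most $\binom n2(4^{-(S-1)}+4^{-S})\le5/32$. The total is less than $1/4$. □

**Theorem 3** *Every abstraction with $n\ge2$ states, degree at most $d$ and multiplicity at most $\mu$, where $d,\mu\ge1$, has a labelling with at most*

$$\log d+\log\min(d,\mu)+8\log(\log n+3)+9$$

*state fluents, over which every shield for that abstraction can be implemented by a mask.*

*Proof.* Apply Lemma 4 and the Local Lemma with $C=2^8dmS^8$, and then apply Lemma 1. □

The same labelling serves all specifications. Combining Theorems 1 and 3, and absorbing small values of $d$ into the error term, gives our main result.

**Corollary 1** *Let $d\ge2$, $\mu\ge1$ and $n\ge\max(4,d\min(d,\mu))$. Over abstractions with at most $n$ states, degree at most $d$ and multiplicity at most $\mu$, the worst-case number of state fluents needed to implement a shield is*

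$$\log d+\log\min(d,\mu)\pm O(\log\log n).$$

## 6 Masks without Action Fluents

Varricchione et al. (2024, footnote 4) include action fluents because the safety automaton reads actions. One might hope to omit them when the specification mentions only observations. Here we show that doing so can force the feature extractor to reveal half of the bits of the abstract state. A mask is *action-blind* if its traces record only labels and observations.

**Theorem 4** *Let $n\ge16$ and $3\le d\le\sqrt n$. Consider abstractions with at most $n$ states and degree at most $d$, and shields whose safety automata read only observations. The worst-case number $f$ of state fluents needed to implement such a shield by an action-blind mask satisfies*

$$\log d+\tfrac12\log n-4\ \le\ f\ \le\ \log d+\tfrac12\log n+O(\log\log n).$$

*Proof.* For the lower bound, take $\lfloor\sqrt n/2\rfloor$ groups of $\lfloor(d-1)/2\rfloor$ states, called *hubs*. Add a *fork* state for each pair of groups, and a state $\bot$. There are at most $n$ states in total, and at least $d\sqrt n/16$ hubs. The observation is $crash$ at $\bot$ and $ok$ elsewhere. The actions are as follows:

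- $next$ advances along a path through all the forks, which begins at the initial state;
- $go_i$ leads from a fork to the $i$-th hub in its two groups;
- $guess_x$, for a hub $x$, leads from every other hub to $\bot$.

In all other cases the state is unchanged. The degree is at most $d$.

Any two hubs $x,y$ are successors of a common fork. If they share a label, two histories through that fork, ending in $x$ and $y$, have the same action-blind trace. The shield for $\Box\neg crash$ allows $guess_x$ after only one of them. All hubs therefore need distinct labels.

For the upper bound, add unreachable states if necessary so that there are exactly $n$. Let $N[q]$ consist of $q$ and its successors. Let $\mathcal M^+$ be the automaton on $Q$ whose letters are all maps sending each $q$ into $N[q]$. Its degree is at most $d$. We seek a labelling that hides no counter of $\mathcal M^+$ and is injective on every $N[q]$.

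Call a state *heavy* if it is a successor of more than $\sqrt n$ states, and *light* otherwise. There are at most $d\sqrt n$ heavy states. A light state shares a set $N[q]$ with at most $2d\sqrt n$ other states.

Apply Lemma 4 to $\mathcal M^+$ with $C=\lceil2^8d\sqrt n\,S^8\rceil$, which is large enough because $m\le d\le\sqrt n$. For each two light states in a common set $N[q]$, add the event that their labels agree. This increases each load by at most $8d\sqrt n/C\le1/4$, so some labelling avoids all the events. Now give each heavy state a new label of its own. This hides no new counter. The resulting labelling has both required properties and uses $O(d\sqrt n\log^8n)$ values.

Finally, repeat the proof of Lemma 1 with tracker letters $(\ell,b)$. Such a letter sends $q$ to the state of the form $q(\ell,a)$ that has label $b$, or to the sink if there is none. This state is unique, by injectivity on $N[q]$. Wherever it avoids the sink, each tracker letter agrees with a letter of $\mathcal M^+$. A counter of the tracker would thus give a hidden counter of $\mathcal M^+$, so the tracker is counter-free. Neither it nor the safety automaton reads actions, and the resulting mask is action-blind. □

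## 7 Related Work

The closest result is the translation from shields to masks of Varricchione et al. (2024). Lemma 1 follows their argument, applying the translation of counter-free automata to the labelled abstraction as well as to the safety automaton. Cano, Henzinger, and Kueffner (2026) bound a different resource, namely the length of history that shields need for higher-order safety properties.

Our probabilistic arguments have precedents in nonrepetitive graph colouring, surveyed by Wood (2020). Alon et al. (2002) show that $O(\Delta^2)$ colours suffice to avoid repetitively coloured paths in graphs of maximum degree $\Delta$, and that $\Omega(\Delta^2/\log\Delta)$ can be necessary. Avoiding such paths does not suffice here, since the runs of a counter may revisit states.

Barát and Wood (2008) study the corresponding problem for walks. Assuming a conjecture about shortest repetitive walks, they give a Local Lemma argument. It uses the observation, which we also use, that every vertex of the walk has an equally coloured partner. Walk-nonrepetitive colourings need more than $\Delta$ colours, and the underlying undirected graph of an abstraction can have $\Delta=n-1$ even when $d=2$. They also take no account of letters, which are the source of the saving in Lemma 3.

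Recovering a state from partial observations is a classical topic in discrete-event systems (Özveren and Willsky 1990). Jungers and Blondel (2011) study how to colour a graph so that a moving agent can determine its position. In that work, the observer has no logical restriction. In Sections 4 and 5, an unrestricted finite-state observer would need no state fluents, so the whole cost is due to the restriction to PPLTL.

## 8 Conclusions and Future Work

We have determined, up to an additive $O(\log\log n)$, how many state fluents a pure-past mask needs in the worst case to implement a shield. When actions are visible, the main term depends only on the degree and multiplicity of the abstraction. When they are hidden, it includes half of the bits of the state.

Our proofs do not decide whether the upper bound in Theorem 3 must depend on $n$. They are also asymptotic, with constants that we have not optimised. Finally, we have not bounded the size of the resulting formulas. Information that the fluents omit has to be kept in the mask's subformulas, so a natural next question is how the number of fluents trades off against the size of the product MDP in which the agent learns.
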